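\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eS}{\varepsilon_{\mathrm S}}
\newcommand{\eW}{\varepsilon_{\mathrm W}}
\newcommand{\eZ}{\varepsilon_{\mathrm Z}}
\newcommand{\eU}{\varepsilon_{\mathrm U}}
\newcommand{\Dl}{D_{\mathrm{lin}}}
\newcommand{\Dg}{D_{\mathrm{gen}}}

\title{Linear Fusion of Probability Density Functions:\\ Half-Space Axioms and Sharp Stability}
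\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koliander, El-Laham, Djuri\'c, and Hlawatsch characterized the linear and generalized linear rules for fusing probability density functions (pdfs) by axioms that must hold exactly and for every measurable event. We relax both requirements. In dimension at least two, it suffices to impose the axioms on half-spaces. On $\R^d$, a family of half-spaces characterizes the generalized linear rules if and only if its boundary hyperplanes are dense. The characterization is stable: a rule that violates the axioms on half-spaces by at most $\varepsilon$ differs on half-spaces from a rule of the corresponding type by at most $C\varepsilon$, where $C$ depends neither on the number of agents nor on the dimension. When the approximate axioms are imposed on all events, we obtain bounds in total variation with the optimal constants. Finally, we determine all rules that preserve independence. Whenever the input pdfs are linearly independent, such a rule returns one of them.
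\end{abstract}

\section{Introduction}

A fusion rule, or pooling function, combines the probability density functions (pdfs) reported by $K$ agents into one aggregate pdf. The axiomatic approach singles out such a rule by its properties. Its basic result concerns rules for which the aggregate probability of each event is a function of the agents' probabilities of that event. Koliander, El-Laham, Djuri\'c, and Hlawatsch \cite[Ths.~1 and 2]{KEDH} proved that these rules are precisely the weighted averages of the agent pdfs and, possibly, one fixed pdf. In this paper, we strengthen that result.

\subsection{Motivation}

The hypothesis of the characterization is demanding in two respects.
\begin{itemize}
\item It involves all measurable events. A user of the aggregate pdf of a random vector $\theta$ may care only about events of the form $\{u^\intercal\theta\le s\}$, such as a portfolio loss staying below a threshold. For a scalar $\theta$, many nonlinear rules fuse the probabilities of these events one at a time \cite{GR}. One may ask whether they have multivariate counterparts.
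\item It is exact. It gives no information about a rule that satisfies the axioms only up to a small error. One may ask whether a small tolerance admits essentially new rules, especially when $K$ is large.
\end{itemize}
We show that the answer to both questions is negative.

\subsection{Axiomatic Characterizations of Linear Pooling}

The linear pooling function goes back to \cite{Stone}. It was characterized by setwise axioms in \cite{McConway}, and the version that allows a fixed additional distribution was characterized in \cite{Genest}. These works admit point masses as opinions. The corresponding theorems for pdfs are those of \cite{KEDH}.

The idea of imposing the setwise axiom only on a subfamily of events is due to Dietrich and List \cite{DL}, whose work is the closest to our results on half-spaces. They derive linearity on the subfamily under combinatorial conditions. Their axioms are exact and include a consensus requirement, and their rules are defined on all probability measures. Without a consensus requirement, the aggregate may put mass where no agent does, so that one cannot pass to a finite set of outcomes. Moreover, $\R^d$ has no partition into three half-spaces, which the usual derivation of Cauchy's equation would use. We replace that derivation by an argument with thin slabs. We are not aware of earlier stability bounds for these characterizations.

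The conflict between setwise axioms and the preservation of independence was studied in \cite{Genest,GW} and \cite[Th.~8]{KEDH}. These results combine independence preservation with an axiom that links different inputs of the rule.

\subsection{Contributions and Paper Organization}

Our contributions are the following.
\begin{itemize}
\item A characterization of the linear and generalized linear pooling functions by axioms on half-spaces only, in every dimension $d\ge2$ (Theorem~\ref{th:exact}).
\item A stable form of this characterization with absolute constants (Theorem~\ref{th:stable}).
\item A necessary and sufficient condition for a family of half-spaces to be large enough (Theorem~\ref{th:dense}).
\item Quantitative versions of \cite[Ths.~1 and 2]{KEDH} in total variation, in every dimension and with optimal constants (Theorem~\ref{th:sharp}).
\item A description of all independence-preserving pooling functions, and a resulting strengthening of the characterization of dictatorships by independence preservation in \cite[Th.~8]{KEDH} (Theorems~\ref{th:ip} and \ref{th:dict}).
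\end{itemize}
Section~\ref{sec:pool} introduces the framework. Section~\ref{sec:ax} presents the axioms and the theorems. Sections~\ref{sec:out} and \ref{sec:con} contain open questions and a summary. The proofs are given in the appendices.

\subsection{Notation}

Boldface letters denote $K$-tuples. Inequalities between them are componentwise, and $\zero$ and $\one$ are the all-zero and all-one vectors. The indicator function of a set $A$ is $\ind_A$. ``Positive measure'' and ``almost everywhere'' (a.e.) refer to the Lebesgue measure.

For a unit vector $u\in\R^d$ and $s\in\R$, let $H(u,s)=\{\theta:u^\intercal\theta\le s\}$. The family $\cH$ of all these half-spaces carries the topology of the parameters $(u,s)$. The \emph{opposite} $H(-u,-s)$ of $H(u,s)$ is its complement up to a null set. By dominated convergence, $H\mapsto P(H)$ is continuous for every finite measure $P$ with a density.

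\section{Probabilistic Opinion Pooling}\label{sec:pool}

\subsection{Basic Framework}

We work in the setting of \cite{KEDH}. Let $\Theta\subseteq\R^d$ be a measurable set of positive measure, and let $\mathcal P$ be the set of pdfs on $\Theta$. Pdfs are extended by zero to $\R^d$ and identified when they agree a.e. The family of all measurable sets, or events, is denoted by $\cE$.

An \emph{opinion profile} is a tuple $\bq=(q_1,\dots,q_K)\in\mathcal P^K$, and a \emph{pooling function} is an arbitrary map $g\colon\mathcal P^K\to\mathcal P$. No continuity or measurability of $g$ is assumed. For the aggregate pdf $q=g[\bq]$, we write
\[
Q(A)=\int_A q(\theta)\,d\theta,\qquad Q_k(A)=\int_A q_k(\theta)\,d\theta,\qquad \bQ(A)=(Q_1(A),\dots,Q_K(A)).
\]
Primes and superscripts carry over. For example, $Q'$ is the aggregate measure of the profile $\bq'$.

\subsection{Pooling Functions}

A pooling function is \emph{generalized linear} if
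\[
g[\bq]=w_0q_0+\sum_{k=1}^K w_kq_k
\]
for a fixed pdf $q_0$ and fixed nonnegative weights $w_0,\dots,w_K$ with sum one. It is \emph{linear} if $w_0=0$, and it is a \emph{dictatorship} if $w_j=1$ for some $j\ge1$.

For a family $\cC\subseteq\cE$, the distance between two pooling functions is
\[
\|g-\tilde g\|_{\cC}=\sup_{\bq\in\mathcal P^K}\ \sup_{A\in\cC}\bigg|\int_A\big(g[\bq]-\tilde g[\bq]\big)\,d\theta\bigg|.
\]
For $\cC=\cE$, this is the worst-case total variation distance between the aggregates. We denote by $\Dl(g;\cC)$ and $\Dg(g;\cC)$ the infimum of $\|g-\tilde g\|_\cC$ over all linear and all generalized linear $\tilde g$, respectively.

\section{The Axiomatic Approach}\label{sec:ax}

\subsection{Axioms}

The first four axioms are those of \cite{KEDH}, restricted to a family $\cC$ of events.

\begin{axiom}[Strong Setwise Function Property, SSFP]
There is a function $h$ with $Q(A)=h(\bQ(A))$ for all profiles and all $A\in\cC$.
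\end{axiom}
\begin{axiom}[Weak Setwise Function Property, WSFP]
For each $A\in\cC$, there is a function $h_A$ with $Q(A)=h_A(\bQ(A))$ for all profiles.
\end{axiom}
\begin{axiom}[Zero Preservation Property, ZPP]
If $A\in\cC$ and $\bQ(A)=\zero$, then $Q(A)=0$.
\end{axiom}
\begin{axiom}[Unanimity Preservation]
If $q_1=\dots=q_K$, then $Q(A)=Q_1(A)$ for all $A\in\cC$.
\end{axiom}

We measure violations of these axioms by the \emph{defects}
\begin{align*}
\eS(g;\cC)&=\tfrac12\sup\{|Q(A)-Q'(A')|:\bQ(A)=\bQ'(A')\},\\
\eW(g;\cC)&=\tfrac12\sup\{|Q(A)-Q'(A)|:\bQ(A)=\bQ'(A)\},\\
\eZ(g;\cC)&=\sup\{Q(A):\bQ(A)=\zero\},\\
\eU(g;\cC)&=\sup\{|Q(A)-Q_1(A)|:q_1=\dots=q_K\}.
\end{align*}
The suprema run over profiles $\bq,\bq'$ and events $A,A'\in\cC$. By taking midpoints of ranges, one sees that $\eW$ is the least $\varepsilon$ for which there are functions $h_A$ with $|Q(A)-h_A(\bQ(A))|\le\varepsilon$ throughout. The same holds for $\eS$ with a single function $h$. Each axiom is equivalent to the vanishing of its defect, and $\eW\le\eS$.

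Generalized linear pooling functions satisfy the WSFP, and linear ones satisfy all four axioms. The triangle inequality therefore gives
\begin{equation}\label{eq:easy}
\eW\le\Dg,\qquad \max\{\eS,\eZ,\eU\}\le\Dl .
\end{equation}

Two further axioms considered in \cite{KEDH} are needed in Section~\ref{sec:ip}.

\begin{axiom}[Weak Likelihood Principle]
There are functions $h_\theta$ such that every profile satisfies $q(\theta)=c\,h_\theta(q_1(\theta),\dots,q_K(\theta))$ a.e., where the normalization constant $c>0$ may depend on the profile.
\end{axiom}
\begin{axiom}[Independence Preservation]
Any two events that are independent under each of $Q_1,\dots,Q_K$ are independent under $Q$.
\end{axiom}

\subsection{Axioms on Half-Spaces}

Our main result shows that the characterizations in \cite{KEDH} remain true when only half-spaces are tested.

\begin{theorem}\label{th:exact}
Let $d\ge2$. A pooling function $g$ is generalized linear if and only if it satisfies the WSFP on $\cH$. Moreover, the following statements are equivalent:
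\begin{itemize}
\item[(i)] $g$ is linear;
\item[(ii)] $g$ satisfies the SSFP on $\cH$;
\item[(iii)] $g$ satisfies the WSFP and the ZPP on $\cH$;
\item[(iv)] $g$ satisfies the WSFP and unanimity preservation on $\cH$.
\end{itemize}
\end{theorem}

With $\cE$ in place of $\cH$, these are the characterizations in \cite[Ths.~1 and 2]{KEDH}. The conclusion still concerns the whole aggregate pdf. A proof is given in Appendix~\ref{app:half}. The next example shows that $d\ge2$ is necessary, and that it is not enough for the tested events to determine probability measures.

\begin{example}[Half-Lines and Orthants]
Let $\Theta=\R$, and let $F_1$ be the distribution function of $q_1$. The rule with aggregate distribution function $3F_1^2-2F_1^3$ is a beta-transformed linear pool \cite{GR}. Because $h(p)=3p^2-2p^3$ obeys $h(1-p)=1-h(p)$, this rule satisfies the SSFP on $\cH$. Next, let $\Theta=\R^d$ with any $d$, and let the aggregate be the law of the coordinatewise maximum of two independent draws from $q_1$. Then $Q(A)=Q_1(A)^2$ for every lower orthant $A$, so the SSFP holds on these orthants. Neither rule is affine in $q_1$, so neither is generalized linear.
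\end{example}

Theorem~\ref{th:exact} follows from the next result, which reverses \eqref{eq:easy} up to absolute constants. We call $\cH_0\subseteq\cH$ \emph{dense} if its members and their opposites form a dense subset of $\cH$.

\begin{theorem}\label{th:stable}
Let $d\ge2$. For every pooling function $g$, with all defects and distances taken on $\cH$,
\begin{align}
\Dg&\le1524\,\eW,\label{eq:hs1}\\
\Dl&\le3048\,\eW+\min\{2\eS,\eZ,\eU\}.\label{eq:hs2}
\end{align}
If $\Theta$ is open and $\cH_0$ is dense, then even $\Dg(g;\cH)\le1524\,\eW(g;\cH_0)$.
\end{theorem}

The proof is given in Appendix~\ref{app:half}. The constants have not been optimized. Their independence of $K$ rests on a theorem of Kalton and Roberts \cite{KR}. The density assumption cannot be weakened:

\begin{theorem}\label{th:dense}
Let $\Theta=\R^d$ with $d\ge2$, and let $\cH_0\subseteq\cH$. The following statements are equivalent:
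\begin{itemize}
\item[(i)] every pooling function that satisfies the WSFP on $\cH_0$ is generalized linear;
\item[(ii)] $\cH_0$ is dense.
\end{itemize}
\end{theorem}

In particular, the countably many half-spaces defined by inequalities with rational coefficients suffice. The proof, in Appendix~\ref{app:dense}, uses the Fourier slice technique familiar from the theory of the Radon transform \cite{Helgason}.

\subsection{Approximate Axioms on All Events}

For $\cC=\cE$, we can determine the best possible bound for each of the four characterizations.

\begin{theorem}\label{th:sharp}
Let $d\ge1$. For every pooling function $g$, with all defects and distances taken on $\cE$,
\begin{align}
\Dg&\le2\eW,\label{eq:s1}\\
\Dl&\le2\eS,\label{eq:s2}\\
\Dl&\le2\eW+\eZ,\label{eq:s3}\\
\Dl&\le4\eW+\eU.\label{eq:s4}
\end{align}
For every $K\ge2$ and every $\Theta$, each inequality is optimal in the following sense. Prescribe values of the defects on its right-hand side for which that side is at most one. Then that side equals the supremum of the left-hand side over all $g$ whose defects do not exceed the prescribed values.
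\end{theorem}

The characterizations in \cite[Ths.~1 and 2]{KEDH} are the case of zero defects (see Lemma~\ref{lem:closed}). Although the ZPP and unanimity preservation are interchangeable there, \eqref{eq:s3} and \eqref{eq:s4} show that they lead to different optimal constants. The proof in Appendix~\ref{app:sharp} uses no functional equation. It relies on a minimax argument in the spirit of Kelley's criterion for the existence of measures \cite{Kelley}.

\subsection{Independence Preservation}\label{sec:ip}

By \cite[Th.~8]{KEDH}, independence preservation and the WSFP on $\cE$ together force a dictatorship. We now drop the WSFP altogether. Independence preservation restricts each profile separately, so it suffices to describe the admissible aggregates of one profile. Let $\circ$ denote the componentwise product, and let
\[
V=\{(\E_{q_1}[f],\dots,\E_{q_K}[f]): f \text{ bounded and measurable}\}\subseteq\R^K .
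\]

\begin{theorem}\label{th:ip}
For a profile $\bq$ and a pdf $q$, the following statements are equivalent:
\begin{itemize}
\item[(i)] any two events that are independent under every $q_k$ are independent under $q$;
\item[(ii)] $q=\sum_kw_kq_k$ for some $\bw\in\R^K$ such that $\bw^\intercal(\mathbf a\circ\mathbf b)=(\bw^\intercal\mathbf a)(\bw^\intercal\mathbf b)$ whenever $\mathbf a,\mathbf b,\mathbf a\circ\mathbf b\in V$.
\end{itemize}
If $q_1,\dots,q_K$ are linearly independent, these statements hold if and only if $q\in\{q_1,\dots,q_K\}$.
\end{theorem}

For $K=1$, this is the fact that a nonatomic probability measure is determined by its independent events \cite{CRV}. The use of Lyapunov-type convexity to obtain linearity at a single profile is known from \cite{Mongin,GSS}. The last statement needs linear independence. For example, if $q_3=(q_1+q_2)/2$, then events $A,B$ that are independent for all three agents satisfy $(Q_1(A)-Q_2(A))(Q_1(B)-Q_2(B))=0$, and hence they are independent under every mixture of $q_1$ and $q_2$.

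The selected agent may vary with the profile. Either of two mild assumptions prevents this.

\begin{theorem}\label{th:dict}
For a pooling function $g$, the following statements are equivalent:
\begin{itemize}
\item[(i)] $g$ is a dictatorship;
\item[(ii)] $g$ satisfies independence preservation and the weak likelihood principle;
\item[(iii)] $g$ satisfies independence preservation and is continuous in total variation.
\end{itemize}
\end{theorem}

The WSFP on $\cE$ implies both the weak likelihood principle and continuity, so (ii) and (iii) each relax the hypothesis in \cite[Th.~8(iii)]{KEDH}. A discrete counterpart of the equivalence of (i) and (ii) is due to Genest and Wagner \cite{GW}. Theorems~\ref{th:ip} and \ref{th:dict} are proven in Appendix~\ref{app:ip}.

\section{Outlook}\label{sec:out}

Several questions remain open.
\begin{itemize}
\item We do not know the optimal constant in \eqref{eq:hs1}, or whether it exceeds the constant in \eqref{eq:s1}.
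\item Half-spaces characterize linear pooling and orthants do not. A criterion for general families of events would be of interest.
\item Our proofs use pdfs that vanish on parts of $\Theta$. They do not cover rules defined only on a parametric class, such as Gaussian mixtures.
\end{itemize}

\section{Concluding Remarks}\label{sec:con}

In dimension at least two, a rule that fuses the probabilities of half-spaces one at a time must be generalized linear. If it does so approximately, it is approximately generalized linear on half-spaces, uniformly in the number of agents and the dimension. For axioms on all events, we found the exact worst-case relation between the defects and the distance from linear pooling. Finally, independence preservation alone already excludes any compromise between linearly independent opinions.

\appendices

\section{Two Auxiliary Results}

Both lemmas hold for all $d\ge1$ and for $\cC\in\{\cH,\cE\}$.

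\begin{lemma}\label{lem:w0}
On $\cC$, we have $\Dl\le2\Dg+\min\{2\eS,\eZ,\eU\}$.
\end{lemma}
\begin{proof}
Let $\tilde g$ be generalized linear with fixed term $w_0q_0$, and let $\delta=\|g-\tilde g\|_\cC$. Transferring the weight $w_0$ to the first agent changes each probability by at most $w_0$. Hence $\Dl\le\delta+w_0$.

For $t\in(0,1)$, choose $H=H(u,s)$ with $\int_Hq_0\,d\theta=1-t$. Since $\Theta\setminus H$ has positive measure, there is a profile with $q_1=\dots=q_K$ and $\bQ(H)=\zero$. It satisfies
\[
w_0(1-t)-\delta\le Q(H)\le\min\{\eZ,\eU\}.
\]
For $s'<s$, we also have $\bQ(H(u,s'))=\zero$, and $Q(H(u,s'))\to0$ as $s'\to-\infty$. Thus $Q(H)\le2\eS$. Letting $t\to0$ gives $w_0\le\delta+\min\{2\eS,\eZ,\eU\}$. It remains to take the infimum over $\tilde g$.
\end{proof}

\begin{lemma}\label{lem:closed}
If $\Dg(g;\cC)=0$, then $g$ is generalized linear. If $\Dl(g;\cC)=0$, then $g$ is linear.
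\end{lemma}
\begin{proof}
Take generalized linear pooling functions that converge to $g$, and pass to a subsequence whose weights converge to $w_0,\dots,w_K$. For each $H\in\cH$, the number $Q(H)-\sum_{k\ge1}w_kQ_k(H)$ is the limit of the integrals over $H$ of the fixed terms. It is therefore the same for all profiles.

An integrable function whose integral over every half-space is zero has zero Fourier transform, and so it vanishes a.e.\ (the Cram\'er--Wold argument). Consequently, $f=g[\bq]-\sum_{k\ge1}w_kq_k$ does not depend on $\bq$. Split $\Theta$ into two sets of positive measure. A profile that vanishes on one of them shows that $f\ge0$ there. Hence $f\ge0$ a.e., and $\int f\,d\theta=w_0$. This proves the first claim. In the linear case, $w_0=0$ and thus $f=0$.
\end{proof}

\section{Proofs of Theorems~\ref{th:exact} and \ref{th:stable}}\label{app:half}

Assume either that $\cH_0=\cH$, or that $\Theta$ is open and $\cH_0$ is dense. Adding opposites to $\cH_0$ does not change $\eW(g;\cH_0)$, so we may assume that $\cH_0$ is a dense subset of $\cH$. Put $\eta=2\eW(g;\cH_0)$. We will show that
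\begin{equation}\label{eq:goal}
\Dg(g;\cH)\le762\,\eta .
\end{equation}
Together with Lemma~\ref{lem:w0}, this gives Theorem~\ref{th:stable}. Theorem~\ref{th:exact} then follows from \eqref{eq:easy}--\eqref{eq:hs2} and Lemma~\ref{lem:closed}.

The idea is to interpret an increment of $h_H$ as the aggregate mass of a small ball centered on $\partial H$. This mass makes no reference to $H$, so all increments must nearly agree.

\subsubsection*{Step 1: Define the functions $h_H$}

We say that a profile \emph{avoids} $\partial H$ if its pdfs vanish outside a compact set disjoint from $\partial H$. Suppose that $\bQ(H)=\bQ'(H)$, and that either $H\in\cH_0$ or both profiles avoid $\partial H$. Then
\begin{equation}\label{eq:cmp}
|Q(H)-Q'(H)|\le\eta .
\end{equation}
In the first case, this is the definition of $\eta$. In the second, take $H_n\in\cH_0$ with $H_n\to H$. For large $n$, the agents give $H_n$ the same probabilities as $H$, and \eqref{eq:cmp} follows by continuity.

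Let $\Theta^*$ be the set of Lebesgue density points of $\Theta$. It contains almost every point of $\Theta$. If $x\in\Theta^*$, then every ball centered at $x$ and every nonempty open cone with apex $x$ meets $\Theta$ in positive measure. We call $H$ \emph{cutting} if $\partial H$ meets $\Theta^*$.

For each cutting $H$ and each $\bp\in[0,1]^K$, fix a reference profile that avoids $\partial H$ and has $\bQ(H)=\bp$. Such a profile exists because $\Theta$ contains compact sets of positive measure on both open sides of $\partial H$. Let $h_H(\bp)$ be its aggregate probability of $H$.

Given $H$, $\bp$, and $t>0$, there is a neighborhood of $H$ such that, for all $\tilde H$ in it,
\begin{equation}\label{eq:near}
|Q(\tilde H)-h_H(\bp)|\le\eta+t\quad\text{whenever $\bq$ avoids $\partial\tilde H$ and $\bQ(\tilde H)=\bp$.}
\end{equation}
Indeed, for $\tilde H$ near $H$, the reference profile avoids $\partial\tilde H$, gives $\tilde H$ the probabilities $\bp$, and has an aggregate probability of $\tilde H$ within $t$ of $h_H(\bp)$. Now apply \eqref{eq:cmp}. The neighborhood does not depend on $\bq$.

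\subsubsection*{Step 2: Compare increments}

For $\bp,\br\ge\zero$ with $\bp+\br\le\one$, define $\Delta_H(\bp,\br)=h_H(\bp+\br)-h_H(\bp)$.

\begin{lemma}\label{lem:slab}
Let $\partial H$ and $\partial H'$ be distinct hyperplanes through $x\in\Theta^*$. Let $\bp,\bp',\br\ge\zero$ with $\bp+\br\le\one$ and $\bp'+\br\le\one$, and let $t>0$. Then there are arbitrarily small closed balls $B$ centered at $x$, each with a profile satisfying $\bQ(B)=\br$ and
\begin{equation}\label{eq:slab}
\Delta_H(\bp,\br)-2\eta-t\le Q(B)\le\Delta_{H'}(\bp',\br)+2\eta+t .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $x=0$, so that $H=H(u,0)$ and $H'=H(u',0)$ with linearly independent $u,u'$. In each of the four open quadrants cut out by the two hyperplanes, choose a compact subset of $\Theta$ of positive measure. Let $C$ be the union of these sets.

For each $k$ with $r_k<1$, spread the mass $1-r_k$ over the four sets so that $H$ receives $p_k$ and $H'$ receives $p'_k$. The proportions can be taken from two independent Bernoulli variables with parameters $p_k/(1-r_k)$ and $p'_k/(1-r_k)$. For each $k$, spread the mass $r_k$ uniformly over $\Theta\cap\{\|\theta\|\le\rho\}$. This defines a profile for every $\rho>0$.

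Let $U$ be an open neighborhood of $H$ on which \eqref{eq:near} holds for both $\bp$ and $\bp+\br$, with $t/3$ in place of $t$. Shrink $U$ so that each $\tilde H\in U$ satisfies $\partial\tilde H\cap C=\emptyset$ and $\tilde H\cap C=H\cap C$. Define $U'$ in the same way for $H'$, $\bp'$, and $\bp'+\br$. Neither neighborhood depends on $\rho$.

Fix an integer $N\ge3d/t$. Choose unit vectors $u_1,\dots,u_N$ such that $H(u_j,0)\in U$ and any $d$ of them are linearly independent. Consider the slabs $T_j=\{\theta:|u_j^\intercal\theta|\le2\rho\}$. By linear independence, there is an $L\ge1$, independent of $\rho$, such that any point lying in $d$ of the slabs lies in $B=\{\|\theta\|\le L\rho\}$. Therefore,
\begin{equation}\label{eq:count}
\frac1N\sum_{j=1}^N\ind_{T_j}\le\ind_B+\frac t3 .
\end{equation}

For all small $\rho$, we have $H(u_j,\pm2\rho)\in U$, $H(u',\pm2L\rho)\in U'$, and $B\cap C=\emptyset$. Then $\bQ(B)=\br$, and the profile avoids the boundaries of all these half-spaces. The agents give $H(u_j,-2\rho)$ the probabilities $\bp$ and $H(u_j,2\rho)$ the probabilities $\bp+\br$. Two applications of \eqref{eq:near} yield
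\[
Q(T_j)\ge\Delta_H(\bp,\br)-2\eta-2t/3 .
\]
Integrating \eqref{eq:count} with respect to $Q$ now gives the lower bound in \eqref{eq:slab}.

The ball $B$ lies in the slab $\{|u'^\intercal\theta|\le2L\rho\}$. By \eqref{eq:near} again, this slab has aggregate probability at most $\Delta_{H'}(\bp',\br)+2\eta+2t/3$. This gives the upper bound.
\end{proof}

Letting $t\to0$ and exchanging the roles of $H$ and $H'$, we see that the two increments in Lemma~\ref{lem:slab} differ by at most $4\eta$. Since $Q(B)\ge0$, every increment of a cutting half-space is at least $-2\eta$.

Now let $H,H'$ be arbitrary cutting half-spaces, possibly equal, with density points $x\in\partial H$ and $x'\in\partial H'$. If one of these points lies on both boundaries, choose a further hyperplane through it. Otherwise, choose a hyperplane through $x$ and $x'$. Both choices are possible because $d\ge2$. The chosen hyperplane differs from $\partial H$ and $\partial H'$ and shares a density point with each. Two comparisons give
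\[
|\Delta_H(\bp,\br)-\Delta_{H'}(\bp',\br)|\le8\eta .
\]
Fix a cutting half-space $H_*$ and put $\varphi(\br)=\Delta_{H_*}(\zero,\br)$. Then, for all cutting $H$ and all admissible $\bp,\br$,
\begin{equation}\label{eq:phi}
|\Delta_H(\bp,\br)-\varphi(\br)|\le8\eta .
\end{equation}
Since $\varphi(\bp+\br)-\varphi(\bp)=\Delta_{H_*}(\bp,\br)$, we also obtain
\begin{equation}\label{eq:add}
|\varphi(\bp+\br)-\varphi(\bp)-\varphi(\br)|\le8\eta,\qquad \varphi(\bp)\le\varphi(\bp+\br)+2\eta .
\end{equation}

\subsubsection*{Step 3: Construct the weights}

We use the theorem of Kalton and Roberts \cite{KR}: if a real function $f$ on an algebra of sets satisfies $|f(A\cup A')-f(A)-f(A')|\le\delta$ for all disjoint $A,A'$, then there is a finitely additive real function $\mu$ with $|f-\mu|\le45\delta$.

Apply this with $\delta=8\eta$ to the subsets $A$ of a $K\times n$ array and to $f(A)=\varphi(n_1/n,\dots,n_K/n)$, where $n_k$ is the number of elements of $A$ in row $k$. The function $f$ is invariant under permutations within rows. Averaging $\mu$ over these permutations gives a vector $\mathbf v^{(n)}$ with $|\varphi(\br)-\br^\intercal\mathbf v^{(n)}|\le360\eta$ for all $\br\in\{0,1/n,\dots,1\}^K$. Inserting the unit vectors shows that the $\mathbf v^{(n)}$ are bounded. A limit point $\mathbf v$ of the sequence $\mathbf v^{(n!)}$ satisfies
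\[
|\varphi(\br)-\br^\intercal\mathbf v|\le360\eta\quad\text{for all rational }\br\in[0,1]^K .
\]
Put $w_k=\max\{v_k,0\}$. We combine the last bound with the second inequality in \eqref{eq:add}, first for rational $\br$ decreasing to $\bp$, and then for the indicator vector $\br$ of $\{k:v_k>0\}$. This yields
\begin{equation}\label{eq:w}
\varphi(\bp)\le\bw^\intercal\bp+362\eta\quad\text{for all }\bp\in[0,1]^K,\qquad \bw^\intercal\one\le\varphi(\one)+362\eta .
\end{equation}

\subsubsection*{Step 4: Construct the fixed term}

Let $t>0$, and fix an integer $J\ge d/t$. Since $\Theta^*$ has positive measure, it contains points $x_1,\dots,x_J$ of which any $d+1$ are affinely independent. Apply Lemma~\ref{lem:slab} at each $x_j$ with $\bp=\bp'=\zero$ and $\br=\one$. By \eqref{eq:phi}, we obtain balls $B_j$ and profiles $\bq^j$ vanishing outside $B_j$ such that
\begin{equation}\label{eq:ball}
|Q^j(B_j)-\varphi(\one)|\le10\eta+t .
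\end{equation}
Affine independence is an open condition, so the balls can be taken so small that no hyperplane meets more than $d$ of them. Define $\nu_j(A)=Q^j(A\setminus B_j)$ and $\nu=\frac1J\sum_j\nu_j$. The measure $\nu$ has a density on $\Theta$, and
\begin{equation}\label{eq:mass}
\nu(\Theta)\le1-\varphi(\one)+10\eta+t .
\end{equation}

Let $H$ be cutting. If $B_j\cap H=\emptyset$, then \eqref{eq:cmp} gives $h_H(\zero)\le\nu_j(H)+\eta$. If $B_j$ lies in the interior of $H$, then \eqref{eq:phi}, \eqref{eq:cmp}, and \eqref{eq:ball} give
\[
h_H(\zero)\le h_H(\one)-\varphi(\one)+8\eta\le Q^j(H)-\varphi(\one)+9\eta\le\nu_j(H)+19\eta+t .
\]
For the at most $d$ remaining indices, we use $h_H(\zero)\le1$. Averaging over $j$ yields
\begin{equation}\label{eq:nu}
h_H(\zero)\le\nu(H)+19\eta+2t .
\end{equation}

\subsubsection*{Step 5: Conclude}

For any profile and any cutting $H\in\cH_0$, it follows from \eqref{eq:cmp}, \eqref{eq:phi}, \eqref{eq:w}, and \eqref{eq:nu} that
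\begin{equation}\label{eq:up}
Q(H)\le h_H(\zero)+\varphi(\bQ(H))+9\eta\le\nu(H)+\bw^\intercal\bQ(H)+390\eta+2t .
\end{equation}

The inequality between the outer terms extends to every $H=H(u,s)$. To see this, let $P$ have a pdf that is positive on $\Theta$. The function $s'\mapsto P(H(u,s'))$ is continuous and nondecreasing, with limits $0$ and $1$. Every slab of positive probability contains a point of $\Theta\cap\Theta^*$. Thus the values of this function at offsets whose hyperplanes meet $\Theta\cap\Theta^*$ are dense in $[0,1]$. As the half-spaces $H(u,s')$ are nested, there are $H_n$ whose boundaries meet $\Theta\cap\Theta^*$ and for which $P(H_n\triangle H)\to0$. If $\Theta$ is open, all half-spaces near $H_n$ are cutting as well. Under either of our assumptions, we can therefore take the $H_n$ to be cutting members of $\cH_0$. All measures in \eqref{eq:up} are absolutely continuous with respect to $P$, so we may pass to the limit.

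By \eqref{eq:w} and \eqref{eq:mass}, the total mass $\sigma=\nu(\Theta)+\bw^\intercal\one$ is at most $1+372\eta+t$. If $\sigma\le1$, add $1-\sigma$ to $w_1$. If $\sigma>1$, divide $\nu$ and $\bw$ by $\sigma$, which lowers the right-hand side of \eqref{eq:up} by at most $\sigma-1$. We obtain a generalized linear pooling function whose aggregate $\tilde Q$ satisfies
\[
Q(H)\le\tilde Q(H)+762\eta+3t
\]
for all profiles and half-spaces. The opposite half-space gives the same bound with $Q$ and $\tilde Q$ exchanged. Since $t>0$ was arbitrary, \eqref{eq:goal} follows.

\section{Proof of Theorem~\ref{th:dense}}\label{app:dense}

Statement (ii) implies (i) by Theorem~\ref{th:stable} and Lemma~\ref{lem:closed}.

Suppose that $\cH_0$ is not dense. Then there are a nonempty open subset $W$ of the unit sphere with $W\cap(-W)=\emptyset$ and a nonempty open interval $I$ such that neither $H(u,s)$ nor its opposite belongs to $\cH_0$ for $(u,s)\in W\times I$. Choose nonzero real smooth functions $a$ and $b$ with compact supports in $W$ and $I$, respectively. Let $\beta=b^{(d+2)}$, with Fourier transform $\hat\beta(\omega)=(i\omega)^{d+2}\hat b(\omega)$, and put
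\[
\Psi(\omega u)=a(u)\hat\beta(\omega)+a(-u)\hat\beta(-\omega),\qquad\omega\in\R,\ \|u\|=1 .
\]
The right-hand side vanishes at $\omega=0$ and is invariant under $(\omega,u)\mapsto(-\omega,-u)$. Hence $\Psi$ is well defined on $\R^d$. It is not identically zero, and $\Psi(-\xi)=\overline{\Psi(\xi)}$.

The function $\Psi$ is smooth away from the origin, and it decays rapidly together with all its derivatives. Near the origin, its derivatives of order $j$ are $O(\|\xi\|^{d+2-j})$. Thus $\Psi$ has continuous and integrable derivatives up to order $d+1$. Its inverse Fourier transform $\psi$ is therefore real, nonzero, and $O((1+\|\theta\|)^{-d-1})$. In particular, $\psi$ is integrable and $\int\psi\,d\theta=\Psi(0)=0$.

The image of the signed measure $\psi\,d\theta$ under $\theta\mapsto u^\intercal\theta$ has the Fourier transform $\omega\mapsto\Psi(\omega u)$. It thus has the density $a(u)\beta(s)+a(-u)\beta(-s)$, and
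\[
\int_{H(u,s)}\psi\,d\theta=a(u)b^{(d+1)}(s)-a(-u)b^{(d+1)}(-s).
\]
This vanishes on $\cH_0$. After normalization, the positive and negative parts of $\psi$ are two distinct pdfs that give the same probability to each member of $\cH_0$. Let $g$ return the first for one profile and the second for all others. Then $g$ satisfies the WSFP on $\cH_0$ with constant functions $h_H$. Its range is not convex, so it is not generalized linear.

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

\subsection{Upper Bounds}

Put $\eta=2\eW$. The axioms compare different profiles on one event. We modify finitely many events on a small set so that one profile can serve for all the comparisons.

\subsubsection*{Step 1: Construct a common profile}

For integers $m,n\ge1$, let $Z=\{z\in\{0,1\}^n:\sum_iz_i\le m\}$. Every $x\in[0,1]^n$ with $\sum_ix_i\le m$ is the mean of a distribution on $Z$. This is systematic sampling \cite{Madow}: place half-open intervals of lengths $x_1,\dots,x_n$ end to end, and set $z_i=1$ if the $i$th interval meets a uniformly shifted copy of $\mathbb Z$.

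Consider profiles $\bq^1,\dots,\bq^n$ and events $A_1,\dots,A_n$ such that
\begin{equation}\label{eq:m}
\sum_{i=1}^nQ_k^i(A_i)<m\quad\text{for all }k .
\end{equation}
Choose $S\subseteq\Theta$ of positive measure, so small that $\sum_iQ^i(S)\le1$ and $\sum_iQ^i_k(A_i\cup S)\le m$ for all $k$. Partition $S$ into cells $S_z$, $z\in Z$, of positive measure, and define
\[
A_i'=(A_i\setminus S)\cup\bigcup_{z:\,z_i=1}S_z .
\]
For each $k$, the vector $(Q^i_k(A'_i))_{i=1}^n$ has sum at most $m$, so it is the mean of a distribution on $Z$. Let $q_k^*$ be a pdf on $S$ that gives the cells these probabilities. Then $\bQ^*(A'_i)=\bQ^i(A'_i)$, and hence $Q^i(A'_i)\le Q^*(A'_i)+\eta$, for all $i$. Each point of $S$ lies in at most $m$ of the $A'_i$. Summing over $i$ gives
\begin{equation}\label{eq:list}
\sum_iQ^i(A_i)\le m\,Q^*(S)+\sum_iQ^*(A_i\setminus S)+n\eta+1 .
\end{equation}
We obtain three bounds:
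\begin{align}
\sum_iQ^i(A_i)&\le m+n\eta+1\quad\text{if }\sum_i\ind_{A_i}\le m\text{ a.e.\ on }\Theta,\label{eq:l1}\\
\sum_iQ^i(A_i)&\le m+n(\eta+\eZ)+1,\label{eq:l2}\\
\sum_iQ^i(A_i)&\le m+2n\eS .\label{eq:l3}
\end{align}
The first is immediate from \eqref{eq:list}. The second follows because $\bQ^*(A_i\setminus S)=\zero$. For the third, partition all of $\Theta$ into cells $S_z$, let $A'_i=\bigcup_{z:z_i=1}S_z$, and choose $\bq^*$ with $\bQ^*(A'_i)=\bQ^i(A_i)$ for all $i$. Then $Q^i(A_i)\le Q^*(A'_i)+2\eS$ and $\sum_iQ^*(A'_i)\le m$.

\subsubsection*{Step 2: Apply the minimax theorem}

Let $X$ be the set of pairs $(\nu,\bw)$ in which $\nu\ge0$ is a finitely additive set function on the measurable subsets of $\Theta$ that vanishes on null sets, $\bw\ge\zero$, and $\nu(\Theta)+\bw^\intercal\one=1$. By Tychonoff's theorem, $X$ is compact under pointwise convergence. We claim that some pair in $X$ satisfies
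\begin{equation}\label{eq:sys}
Q(A)\le\nu(A)+\bw^\intercal\bQ(A)+\eta\quad\text{for all profiles and all events }A\subseteq\Theta .
\end{equation}
Each constraint is closed, so it suffices to satisfy finitely many of them, indexed by pairs $(\bq^i,A_i)$.

Consider the matrix game whose rows are these pairs. There is one column for each agent $k$, with entries $Q^i(A_i)-Q^i_k(A_i)$. There is also one column for each atom of positive measure of the algebra generated by the $A_i$ in $\Theta$, with entries $Q^i(A_i)-\ind_{A_i}(\theta)$ for $\theta$ in the atom. Against a mixed row strategy $\lambda$, the smallest column payoff is $\sum_i\lambda_iQ^i(A_i)-M$, where
\[
M=\max\bigg\{\max_k\sum_i\lambda_iQ^i_k(A_i),\ \operatorname*{ess\,sup}_{\Theta}\sum_i\lambda_i\ind_{A_i}\bigg\}.
\]

If $\lambda$ is rational, take a common denominator $n$ and list each pair $n\lambda_i$ times. For $m=\lfloor nM\rfloor+1$, both \eqref{eq:m} and the condition in \eqref{eq:l1} hold. The smallest payoff is thus at most $\eta+2/n$. Since $n$ can be arbitrarily large, it is at most $\eta$. By continuity, this holds for all $\lambda$.

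By von Neumann's minimax theorem, some mixed column strategy has payoff at most $\eta$ in every row. Its weights on the agents define $\bw$, and its weights on the atoms, spread with any densities, define $\nu$. This proves \eqref{eq:sys}.

The same argument applies with $\nu=0$ and only the agent columns, if we use \eqref{eq:l2} or \eqref{eq:l3} instead of \eqref{eq:l1}. It gives a probability vector $\bw$ with $Q(A)\le\bw^\intercal\bQ(A)+\delta$ throughout, where $\delta=\eta+\eZ$ or $\delta=2\eS$, respectively. Passing to complements proves \eqref{eq:s3} and \eqref{eq:s2}.

\subsubsection*{Step 3: Obtain a density}

By the Yosida--Hewitt theorem \cite{YH}, the set function in \eqref{eq:sys} splits as $\nu=\nu_c+\nu_p$ with $\nu_c,\nu_p\ge0$. Here $\nu_c$ is countably additive, and for every probability measure $P$ and every $t>0$ there is an event $S$ with $P(S)\le t$ and $\nu_p(\Theta\setminus S)\le t$. Given a profile, take $P=Q$ and apply \eqref{eq:sys} to $A\setminus S$. Letting $t\to0$ gives
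\[
Q(A)\le\nu_c(A)+\bw^\intercal\bQ(A)+\eta .
\]
The measure $\nu_c$ vanishes on null sets and so has a density. Adding the missing mass $\nu_p(\Theta)$ to $w_1$ preserves the inequality and produces a generalized linear pooling function. Passing to complements proves \eqref{eq:s1}. Finally, \eqref{eq:s4} follows from \eqref{eq:s1} and Lemma~\ref{lem:w0}.

\subsection{Optimality}

Let $K\ge2$, $\tau\in(0,1)$, and $\varepsilon\ge0$. Let $0\le a\le b\le a+2\varepsilon$ with $b+2\varepsilon\le1$. Fix $B\subseteq\Theta$ such that $B$ and $\Theta\setminus B$ have positive measure, and a pdf $q_0$ vanishing outside $B$, with measure $Q_0$. Define
\[
g[\bq]=\begin{cases}
(1-a)q_1+aq_0&\text{if }q_2=q_1,\\
(1-b-2\varepsilon)q_1+bq_0+2\varepsilon f&\text{if }q_2=(1-\tau)q_1+\tau f\text{ for a pdf }f\ne q_1,\\
(1-b)q_1+bq_0&\text{otherwise.}
\end{cases}
\]
In the second case, $f$ is determined by the profile.

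Let $\bp=\bQ(A)$. In the three cases, the deviation of $Q(A)$ from $(1-b)p_1+bQ_0(A)$ equals
\[
(b-a)(p_1-Q_0(A)),\qquad 2\varepsilon\,\frac{p_2-p_1}{\tau}=2\varepsilon\bigg(\int_Af\,d\theta-p_1\bigg),\qquad 0,
\]
respectively. Each has modulus at most $2\varepsilon$. The first occurs only if $p_1=p_2$, and then the second is zero. For given $A$ and $\bp$, at most one nonzero deviation is therefore possible, and $\eW\le\varepsilon$. If $a=b=0$, the possible values of $Q(A)$ lie in a set of at most two numbers determined by $\bp$ alone, and $\eS\le\varepsilon$ in the same way. Furthermore, $\eZ\le b$ and $\eU\le a$.

Now let all $q_k$ with $k\ne2$ vanish on $B$, and let $q_2=(1-\tau)q_1+\tau q_0$. Then $Q(B)=b+2\varepsilon$, whereas no agent gives $B$ a probability above $\tau$. Hence
\[
\Dl\ge b+2\varepsilon-\tau .
\]
We let $\tau\to0$. The choice $a=b=0$ shows that \eqref{eq:s2} is optimal. The choice $a=b$ does so for \eqref{eq:s3}, and the choice $b=a+2\varepsilon$ for \eqref{eq:s4}, where $a$ is the prescribed value of $\eZ$ or $\eU$.

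For \eqref{eq:s1}, take $a=b=0$, so that $g$ does not depend on $B$ or $q_0$. Given any generalized linear $\tilde g$, choose $B$ with probability at most $\tau$ under the fixed pdf of $\tilde g$. The profile above has $Q(B)=2\varepsilon$ and $\tilde Q(B)\le\tau$. Thus $\Dg\ge2\varepsilon-\tau$.

\section{Proofs of Theorems~\ref{th:ip} and \ref{th:dict}}\label{app:ip}

We use the theorem of Dvoretzky, Wald, and Wolfowitz \cite{DWW}: given finitely many nonatomic probability measures and measurable functions $\phi_1,\dots,\phi_n\ge0$ with sum one, there is a measurable partition $E_1,\dots,E_n$ such that $P(E_i)=\int\phi_i\,dP$ for every $i$ and each of the measures $P$.

\subsection{Proof of Theorem~\ref{th:ip}}

Assume (ii), and let $A,B$ be independent for all agents. Then $\mathbf a=\bQ(A)$, $\mathbf b=\bQ(B)$, and $\mathbf a\circ\mathbf b=\bQ(A\cap B)$ belong to $V$. Hence $Q(A\cap B)=Q(A)Q(B)$.

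Assume (i). Let $f_1,f_2,f_3$ be bounded measurable functions with $\E_{q_k}[f_3]=\E_{q_k}[f_1]\,\E_{q_k}[f_2]$ for all $k$. For small $t>0$, the four functions
\[
\phi_{\sigma,\sigma'}=\tfrac14\big(1+\sigma tf_1+\sigma'tf_2+\sigma\sigma't^2f_3\big),\qquad\sigma,\sigma'\in\{-1,1\},
\]
are nonnegative and sum to one. Take a corresponding partition $E_{\sigma,\sigma'}$ for the measures $Q,Q_1,\dots,Q_K$, and put $A=E_{1,1}\cup E_{1,-1}$ and $B=E_{1,1}\cup E_{-1,1}$. Each of these measures $P$ satisfies
\[
P(A\cap B)-P(A)P(B)=\frac{t^2}{4}\big(\E_P[f_3]-\E_P[f_1]\,\E_P[f_2]\big).
\]
Thus $A$ and $B$ are independent for all agents, and (i) gives
\begin{equation}\label{eq:mult}
\E_q[f_3]=\E_q[f_1]\,\E_q[f_2].
\end{equation}
The case $f_1=f_2=0$ shows that the functional $\E_q$ vanishes on the common kernel of $\E_{q_1},\dots,\E_{q_K}$. It is therefore a linear combination of them, i.e., $q=\sum_kw_kq_k$. Then \eqref{eq:mult} is the identity in (ii).

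If the $q_k$ are linearly independent, then $V=\R^K$. Taking both $\mathbf a$ and $\mathbf b$ to be the $k$th unit vector gives $w_k=w_k^2$. Since the weights sum to one, $q$ is one of the $q_k$. Conversely, each $q_k$ satisfies (i).

\subsection{Proof of Theorem~\ref{th:dict}}

A dictatorship satisfies (ii) and (iii). If $g$ preserves independence, then by Theorem~\ref{th:ip} it selects a unique agent at every linearly independent profile.

\subsubsection{(ii) implies (i)}
By the weak likelihood principle, if two profiles agree on a set, then their aggregates agree on that set up to a positive factor. Fix a profile $\bq^\circ$ whose pdfs are concentrated on disjoint sets, and let $g[\bq^\circ]=q_j^\circ$.

Given any profile $\bq$, partition $\Theta$ into sets $E_1,E_2,E_3$ that have probability $1/3$ under all $q_k$ and all $q^\circ_k$. For $l\in\{1,2,3\}$, let $\bq'$ equal $\bq^\circ$ on $E_l$ and $\bq$ elsewhere. This is a profile. On $E_l$, its pdfs are nonzero and concentrated on disjoint sets, so it is linearly independent. Its aggregate is proportional to $q^\circ_j$ on $E_l$, so the selected agent is $j$.

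Hence $g[\bq]=c_lq_j$ outside $E_l$, for some $c_l>0$. The three constants coincide because $q_j$ has positive mass on each of $E_1,E_2,E_3$. Normalization gives $g[\bq]=q_j$.

\subsubsection{(iii) implies (i)}
Fix a linearly independent profile $\bq'$, and let $g[\bq']=q'_j$. Let $\bq$ be any profile. Since $\mathcal P$ spans an infinite-dimensional space, there is a profile $\bq^\circ$ whose pdfs are linearly independent modulo the span of those in $\bq$ and $\bq'$. Let $g[\bq^\circ]=q^\circ_l$.

The profiles $\bq^t=(1-t)\bq^\circ+t\bq$ are linearly independent for $t\in[0,1)$. The sets $\{t\in[0,1):g[\bq^t]=q^t_k\}$, $k=1,\dots,K$, are disjoint, relatively closed, and cover $[0,1)$. By connectedness, agent $l$ is selected throughout, and $t\to1$ gives $g[\bq]=q_l$. The same argument for $\bq'$ gives $g[\bq']=q'_l$, so $l=j$. Thus $g[\bq]=q_j$ for every profile $\bq$.

\end{document}
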